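# Affine Rank Minimization at the Dimension Count via Iteratively Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for affine rank minimization (ARM) usually presuppose a low rank ground truth. We treat the problem without one. Given $\ell$ linear equations on real $n\times m$ matrices, almost no right-hand side admits a solution of rank below $r_*=\min\{r: r(n+m-r)\ge \ell\}$. For Gaussian equations, comparable $n,m$ and $\ell\le c\,nm$, we prove that this bound is attained in polynomial time. With high probability and for all right-hand sides at once, our algorithm reaches rank $r_*$, unless $\ell$ lies within $\log^{10}n$ of $r_*(n+m-r_*)$. In that case it reaches rank $r_*+1$. The algorithm uses $O(\log n)$ linear solves with a geometrically decreasing regularization parameter $\gamma$. Its analysis rests on a conditioning principle: a least squares solve reads its entire matrix, yet reveals only its solution, its residual and a tilt by a determinant $\det(GG^T+\gamma I)$.

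## 1. Introduction

For a linear operator $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$, $n\le m$, and $y\in\mathbb R^\ell$, the ARM problem reads
$$\min\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal L(X)=y. \tag{1.1}$$
Krämer [12, 13] proposed to study (1.1) separately from matrix recovery. The variety $V_{\le r}$ of matrices of rank at most $r$ has dimension
$$d_r=r(n+m-r).$$
In the experiments of [12], log-det iteratively reweighted least squares (IRLS-0) with slowly decreasing regularization often finds rank $r$ solutions at $\ell= d_r$ that differ from the reference solution. The alternating method of that paper also takes its rank bound from the comparison of $d_r$ with $\ell$.

This raises two questions. Is the dimension count
$$r_*:=\min\{r: d_r\ge \ell\}$$
the true value of (1.1) over the reals? If so, can it be reached efficiently? We answer both for Gaussian operators, that is, those whose $\ell\times nm$ matrix has independent standard normal entries.

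### 1.1. Approaches to ARM without a ground truth

The guarantees for nuclear norm minimization and IRLS [9, 10, 15, 19] concern recovery and do not apply to generic $y$. The Barvinok–Pataki argument [1, 18] gives solutions of rank at most $\sqrt{2\ell}$, and about this rank also gives a benign factorized landscape [11]. Using only the first $\lceil \ell/m\rceil$ rows of $X$ gives about $2r_*$ for square matrices. The same factor two appears in the general bounds of maximal by generic ranks [5, 6]. Over the reals, ranks above the generic one can occur on open sets [5], so even existence does not follow from counting dimensions.

Solving (1.1) at rank $r_*$ means solving a nearly square system of real bilinear equations. Random dense systems can be solved by homotopy over $\mathbb C$ [3, 14]. Over $\mathbb R$, the closest work is that of Montanari and Subag [16], who solve $d-O(\sqrt{d\log d})$ dense Gaussian equations in $d$ unknowns (see also [22]). Their ensemble is different from ours. We need a surplus of only polylogarithmically many unknowns. This is far less than the gain $d_{r+1}-d_r$ from one more unit of rank.

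### 1.2. Main result

We count real arithmetic operations and Gaussian random numbers, and charge singular value decompositions their usual cubic cost.

**Theorem 1.1.** *For every $\beta\ge1$ there are $c_0>0$ and $n_0$ such that the following holds. Let $n_0\le n\le m\le\beta n$, let $1\le r\le c_0n$, and let $\mathcal L$ be Gaussian with*
$$\ell\le r(n+m-r)-\log^{10}n .$$
*With probability at least $1-n^{-\log n}$, we have $\mathcal L(V_{\le r})=\mathbb R^\ell$. Moreover, for all $y\neq0$ simultaneously, Algorithm 1 reaches in polynomial time a point from which its final Newton iteration converges quadratically to a rank $r$ solution of $\mathcal L(X)=y$.*

**Corollary 1.2.** *Let $n,m$ be as above and $\ell\le c_0nm/2$, with $n$ large. With the same probability, a solution of rank at most $r_*+1$ is found for every $y$. If $d_{r_*}-\ell\ge\log^{10}n$, a solution of rank at most $r_*$ is found for every $y$, and it is a global minimizer of (1.1) for almost every $y$.*

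*Proof.* Since $d_r\ge rm$, we have $r_*+1\le c_0n$. Further, $d_{r_*+1}-\ell\ge n+m-2r_*-1\ge n$. So Theorem 1.1 applies to $r_*+1$, and under the extra assumption to $r_*$. The semialgebraic set $\mathcal L(V_{\le r_*-1})$ has dimension less than $\ell$, hence measure zero. ∎

The extra assumption excludes at most $\lceil\log^{10}n\rceil$ values of $\ell$ in each interval $(d_{r-1},d_r]$, and these intervals have length at least $n$.

### 1.3. Contributions and organization

- Section 2 describes a chart of $V_{\le r}$ and the effect of random tangent steps.
- Section 3 presents the algorithm. It is not IRLS-0, and we make no claim about that method. Its many small orthogonal increments follow an idea of Subag [21], also used in [16].
- Section 4 proves the conditioning principle, Theorem 4.3. Gaussian conditioning for matrix-vector products is due to Bolthausen [7] (see also [2]), and determinant tilts are familiar from the Kac–Rice formula and from [3]. Paying for adaptivity by a bounded density resembles max-information arguments [8]. To our knowledge, their combination into a principle for sequences of full least squares solves is new.
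- Section 5 proves Theorem 1.1. Appendix A contains the proofs of three Gaussian estimates.

## 2. Underlying structure

### 2.1. Conventions

Fix $r$ and set
$$d=d_r,\qquad u=\log^4n,\qquad s=\lceil\log^{10}n\rceil,\qquad \alpha=s/d .$$
Note that $rn\le d\le 2\beta rn$. By appending Gaussian rows to $\mathcal L$ and zeros to $y$, we may assume $\ell=d-s$. We rescale $\mathcal L$ so that its entries have variance $1/d$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $P_F$ for the orthogonal projection onto $F$. For vectors and matrices alike,
$$|\cdot|:=\|\cdot\|/\sqrt r .$$

The constants $C,c>0$ depend only on $\beta$. The parameters $\varepsilon,\varphi_0,\delta_0,T_0,c_0$ are fixed in this order, each depending on its predecessors, with $\varepsilon^{-2}\in\mathbb N$. Then $n$ is taken large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on these parameters. We put $\eta=C\sqrt{c_0}$ with $C$ sufficiently large.

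**Lemma 2.1.** *With probability at least $1-e^{-cn}$, the following event $\mathcal G$ occurs:*

1. *$\|\mathcal L\|_{\rm op}\le C\sqrt{n/r}$;*
2. *$|\mathcal L(X)|\le C|X|$ whenever $\operatorname{rank}X\le 2r$;*
3. *$\sigma_{\lceil n/100\rceil}(\mathcal L^*z)\ge 1/(2\sqrt r)$ for all unit vectors $z\in\mathbb R^\ell$.*

*Proof.* See Appendix A. ∎

### 2.2. A bilinear chart

For $U\in\mathbb R^{n\times r}$ with orthonormal columns, we write
$$X=(U+Y)Z^T,\qquad U^TY=0,\quad Z\in\mathbb R^{m\times r}.$$
The point is *admissible* if $\|Y\|_{\rm op}\le1$ and all singular values of $Z$ lie in $[\frac12,2]$. The tangent space $T_X$ has dimension $d$ and consists of the matrices $\Delta=AZ^T+(U+Y)B^T$ with $U^TA=0$. Here
$$A=N\Delta Z^\dagger,\quad B=\Delta^TU,\qquad N:=I-(U+Y)U^T,\quad Z^\dagger:=Z(Z^TZ)^{-1}. \tag{2.1}$$
To *move by $\Delta$* means to replace $(Y,Z)$ by $(Y+A,Z+B)$. The new point is
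$$X_+=X+\Delta+Q,\qquad Q:=AB^T .$$

**Lemma 2.2.** *Let $X$ be admissible and let $F\subset T_X$ have codimension at most $2\log^5n$. Let $\Delta$ be uniform on $\{\Delta\in F:|\Delta|=\delta\}$. Each of the following holds with probability at least $1-Ce^{-u}$.*

1. *$\|A\|_{\rm op}+\|B\|_{\rm op}\le C\delta$. In particular, $|Q|\le C\delta^2$.*
2. *For a fixed matrix $M$, the modulus of $\langle M,Q\rangle$ is at most $Cu\,\delta^2\|M\|\sqrt r/n$.*
3. *For a fixed orthogonal projection $\Pi$ on $\mathbb R^m$ of rank at least $n/200$,*
$$\sigma_r(\Pi(Z+B))^2\ge(\sigma_r(\Pi Z)-\eta\delta)_+^2+c\delta^2 .$$
4. *If $Y=0$, $Z^TZ=I$ and $\delta\le1$, then the $r$ singular values of $X_+$ lie within $\eta$ of a number $g\ge\sqrt{1+\delta^2}$.*

*Proof.* See Appendix A. ∎

## 3. Iteratively regularized least squares

### 3.1. The three steps

We first seek an approximate zero of $\mathcal L$ on $V_{\le r}$ at which the derivative is onto. The vector $y$ enters only at the end.

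The algorithm maintains subspaces $S,E\subset\mathbb R^{n\times m}$ and $R\subset\mathbb R^\ell$, all initially zero. Every iterate $X$ and every direction $\Delta$ is added to $S$. The current residual is $b=\mathcal L(X)$. Set
$$F:=T_X\cap(S+E+\mathcal L^*R)^\perp,\qquad G:=\mathcal L|_F:F\to R^\perp .$$

*Kernel$(\delta)$.* Draw $\Delta$ uniformly from $\{\Delta\in\ker G:|\Delta|=\delta\}$ and move by $\Delta$.

*Fix.* Among all $A$ with $U^TA=0$ and $P_R\mathcal L(AZ^T)=-P_Rb$, take one whose spectral norm is at most twice the minimum. Replace $Y$ by $Y+A$. Afterwards $b\in R^\perp$.

*Tikhonov$(\gamma)$.* Compute
$$\Delta=\operatorname*{argmin}_{\Delta\in F}\ \|b+G\Delta\|^2+\gamma\|\Delta\|^2,\qquad e=b+G\Delta .$$
Add $e$ to $R$ and move by $\Delta$. This step is skipped if $b=0$.

Kernel and Tikhonov steps are called *solves*. A Fix step can be computed by $r^2$ projected subgradient steps of length $|A_0|$, started at the least Frobenius norm solution $A_0$. If a step is undefined, the algorithm stops with failure.

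### 3.2. The algorithm

**Algorithm 1.**

1. Set $X=UV^T$, where $U,V$ consist of the first $r$ unit vectors.
2. Repeat $T_0$ times: perform Kernel$(\delta_0)$ in the chart $Y=0$, $Z=V$; compute the reduced SVD $U\Sigma V^T$ of the result; set $X=UV^T$.
3. Keep $U$ fixed from now on. Set $Y=0$, $Z=V$, $\varphi=\varphi_0$. By a fixed rule, choose $E\subset\{UB^T:B\in\mathbb R^{m\times r}\}\cap S^\perp$ of dimension $\lceil\log^5n\rceil$.
4. While $\varphi>n^{-20}$, perform one *round*: $\varepsilon^{-2}$ times Kernel$(\varepsilon\sqrt\varphi)$, then Fix, then Tikhonov$(\varepsilon\varphi^2)$. Halve $\varphi$.
5. Apply Newton's method with least norm steps in $(Y,Z)$ to $\mathcal L(X)=n^{-9}y/\|y\|$. Multiply the result by $n^9\|y\|$.

Lines 1–4 contain $T=\Theta(\log n)$ solves. Therefore
$$\dim S+\dim R=O(\log n),\qquad \operatorname{codim}_{T_X}F\le2\log^5n,\qquad \dim F-\dim R^\perp\ge s/2 .$$
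In line 4, all directions $\Delta$ are orthogonal to $E$, and so are $AB^T$ and $AZ^T$. Hence $S\perp E$ throughout. The space $E$ is held in reserve for line 5.

*Role of the kernel steps.* The residual $e$ of a Tikhonov step is nearly orthogonal to the range of the derivative, so it is expensive to remove at once. A random displacement of length $\sqrt\varphi$ turns the tangent space enough to make $e$ accessible. As a single step, this displacement would create a new residual of order $\varphi$. Split into $\varepsilon^{-2}$ steps, it creates only $\varepsilon\varphi$. This gain drives the convergence.

The accuracy of a Tikhonov step is governed by the identity
$$\|\Delta\|^2+\|e\|^2/\gamma=b^T(GG^T+\gamma I)^{-1}b \tag{3.1}$$
and the following estimate.

**Lemma 3.1.** *Let $G\in\mathbb R^{p\times q}$ have independent $N(0,1/d)$ entries, with $p\ge d/2$ and $p+s/2\le q\le d$. Fix $b$ and $\gamma>0$. With probability at least $1-Ce^{-cs}$,*
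$$\sigma_p(G)\ge c\alpha,\qquad b^T(GG^T+\gamma I)^{-1}b\le\frac{C\|b\|^2}{\sqrt\gamma+\alpha}.$$

*Proof.* See Appendix A. ∎

## 4. Determinant expansion and conditioning

Lemmas 2.2 and 3.1 do not apply directly, because the iterates depend on $\mathcal L$. Nor can we condition on all entries read so far: for $r$ proportional to $n$, boundedly many tangent spaces already span $\mathbb R^{n\times m}$. We instead condition only on the *results* of the solves.

### 4.1. Moments of the determinant

**Lemma 4.1.** *Let $G\in\mathbb R^{p\times q}$, $p\le q$, have i.i.d. centered Gaussian entries, and let $D=\det(GG^T+\gamma I)$ with $\gamma\ge0$. Then for all $j\in\mathbb N$,*
$$(\mathbb E D^j)^{1/j}\le(3p)^{2j}\,\mathbb ED .$$

*Proof.* By scaling we may assume unit variance. By [4], the singular values of $G$ are distributed as those of a $p\times p$ bidiagonal matrix with independent entries $\chi_q,\dots,\chi_{q-p+1}$ on the diagonal and $\chi_{p-1},\dots,\chi_1$ below it.

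By the determinant expansion [12, Section 2.1], $D$ is the sum of the squared minors of this matrix, weighted by powers of $\gamma$. Every nonzero minor of a bidiagonal matrix is, up to sign, a product of distinct entries. So $D$ is a nonnegative combination of products of distinct independent $\chi^2$ variables.

We have $\mathbb E(\chi_k^2)^j=\prod_{i<j}(k+2i)\le(k+j)^j$. Minkowski's inequality thus gives $(\mathbb ED^j)^{1/j}\le\mathbb ED\cdot\prod_k(1+j/k)$, where $k$ runs over the degrees of freedom of all entries. Finally, $\sum_k 1/k\le2(1+\log p)$. ∎

### 4.2. What one solve reveals

**Proposition 4.2.** *Let $G\in\mathbb R^{p\times q}$, $p<q$, have i.i.d. centered Gaussian entries. Densities below are relative to the Gaussian law with the same variance.*

1. *Let $w$ be uniform on the unit sphere of $\ker G$. Then $w$ is uniform on the unit sphere of $\mathbb R^q$. Given $w$, the block $G'=G|_{w^\perp}$ has density $W\propto\det(G'G'^T)^{1/2}$.*
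2. *Let $\Delta,e$ result from a Tikhonov step with fixed $b\ne0$ and $\gamma>0$, and let $w=\Delta/\|\Delta\|$. Then $w$ is uniform and independent of $(e,\|\Delta\|)$. We have*
$$G=(Gw)w^T+G',\qquad Gw=(e-b)/\|\Delta\|,\qquad G':w^\perp\to e^\perp .$$
*Given $(\Delta,e)$, the block $G'$ has a density*
$$W\le(1+\|Gw\|^2/\gamma)\,D/\mathbb ED,\qquad D=\det(G'G'^T+\gamma I),$$
*where $\mathbb ED$ is the Gaussian expectation.*

*Proof.* In both cases, the claims about $w$ follow from the invariance of $G$ under orthogonal maps of $\mathbb R^q$.

(1) By the same invariance, $w$ is independent of $GG^T=G'G'^T$, and given $w$, the block $G'$ is invariant under orthogonal maps of $w^\perp$. Such a law is determined by that of $G'G'^T$. The latter is Wishart with $q$ degrees of freedom, whereas a Gaussian block would give $q-1$. The ratio of these two Wishart densities is proportional to $\det^{1/2}$.

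(2) The pair $x=-\Delta$, $z=e/\gamma$ is the unique solution of
$$Gx+\gamma z=b,\qquad G^Tz=x. \tag{4.1}$$
Almost surely $x,z\neq0$. The second equation gives the stated form of $G$. The map $\Psi:G\mapsto(x,z)$ takes values in the ellipsoid $\|x\|^2+\gamma\|z\|^2=\langle b,z\rangle$, and its fibers are the affine spaces parametrized by $G'$.

Differentiating (4.1) gives
$$K(\dot x,\dot z)=-(\dot Gx,\dot G^Tz),\qquad K=\begin{pmatrix}G&\gamma I\\-I&G^T\end{pmatrix},\qquad \det K=\pm\det(GG^T+\gamma I).$$
The map $\dot G\mapsto(\dot Gx,\dot G^Tz)$ depends only on $(x,z)$. Its range is $\nu^\perp$, where $\nu=(z,-x)$. Moreover, $K^T\nu=(2x,2\gamma z-b)$ is the normal of the ellipsoid. So $K$ maps the tangent space of the ellipsoid onto $\nu^\perp$, with Jacobian
$$\det(GG^T+\gamma I)\,\|\nu\|/\|K^T\nu\| .$$
On each fiber, the normal Jacobian of $\Psi$ is therefore proportional to $1/\det(GG^T+\gamma I)$. The coarea formula yields $W\propto\det(GG^T+\gamma I)$.

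In orthonormal bases starting with $e/\|e\|$ and $w$, we have $G=\begin{pmatrix}a&0\\h&G'\end{pmatrix}$. A Schur complement gives
$$\det(GG^T+\gamma I)=D\cdot\big(a^2+\gamma+\gamma h^T(G'G'^T+\gamma I)^{-1}h\big).$$
The last factor lies between $\gamma$ and $\gamma+\|Gw\|^2$, which proves the bound. ∎

### 4.3. The conditioning principle

At any moment in lines 1–4, the *record* $\omega$ consists of all previous iterates, directions $\Delta$ and vectors $e$, together with the *known part* of the operator,
$$\mathcal L_\omega=\mathcal LP_S+P_R\mathcal LP_{(S+E)^\perp}.$$
The *hidden part* is
$$H=\mathcal L-\mathcal L_\omega=P_{R^\perp}\mathcal LP_{(S+E)^\perp}+\mathcal LP_E .$$
It is the orthogonal projection of $\mathcal L$ onto a space $\mathcal H_\omega$ of operators determined by the record. The record determines $b$, $F$ and the Fix step, while $G$ is a block of $H$.

We also consider the moment immediately after a solve, before any further evaluation of $\mathcal L$. There the hidden part is the previous one with $G$ replaced by $G'$.

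**Theorem 4.3.** *There is an event $\Omega\subset\mathcal G$ with $\mathbb P(\mathcal G\setminus\Omega)\le Te^{-\log^3n}$ and the following property. Fix a moment in lines 1–4. Let $\mathcal B$ be an event depending on the record, the hidden part and the random numbers of the next step. Suppose that, for every value of the record, $\mathcal B$ would have probability at most $\pi$ if $H$ were Gaussian on $\mathcal H_\omega$ with variance $1/d$ per coordinate. Then*
$$\mathbb P(\Omega\cap\mathcal B)\le e^{O(\log^3n)}\,\pi .$$

*Proof.* Call a law of $(\omega,H)$ *ideal* if, given $\omega$, the hidden part is Gaussian in this sense. The initial law is ideal.

Computations based on the record preserve ideal laws. So does the evaluation of $\mathcal L$ on a new element of $S$, or of $P_{E^\perp}\mathcal L^*$ on a new element of $R$. Indeed, these reveal an orthogonal component of $H$ that is selected by the record.

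A solve uses only the block $G$. By Proposition 4.2, it turns an ideal law into $W\cdot\mathbb Q$ with $\mathbb Q$ ideal. We claim that
$$\mathbb E_{\mathbb Q}[W^j\mathbf 1_{\mathcal G}]\le n^{Cj^2},\qquad j\in\mathbb N. \tag{4.2}$$
For Tikhonov steps this follows from Lemma 4.1, since $\gamma\ge n^{-41}$ and $\|Gw\|\le C$ on $\mathcal G$. For kernel steps it follows from Lemma 4.1 with $\gamma=0$ and from Hölder's inequality, $\mathbb ED^{1/2}\ge(\mathbb ED)^{3/2}(\mathbb ED^2)^{-1/2}$.

Let $\kappa=C'T\log n$ with $C'$ large. Let $\Omega_t$ be the part of $\mathcal G$ on which the densities $W$ of the first $t$ solves are at most $e^\kappa$. Each step of the algorithm is a Markov kernel, so it preserves inequalities between measures. By induction, after $t$ solves, the true law restricted to $\Omega_t$ is at most $e^{t\kappa}$ times an ideal law.

By (4.2) with $j=2T+1$, for $t<T$,
$$\mathbb P(\Omega_t\setminus\Omega_{t+1})\le e^{t\kappa}\,\mathbb E_{\mathbb Q}[W\mathbf 1_{W>e^\kappa}\mathbf 1_{\mathcal G}]\le e^{-T\kappa}n^{C(2T+1)^2}\le e^{-T^2\log n}.$$
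Take $\Omega=\Omega_T$. The claim follows since $T\ge\log n$ and $T\kappa=O(\log^3n)$. ∎

## 5. Convergence

Below we apply Theorem 4.3 to at most $e^{O(\log^2n)}$ events, each with $\pi\le Ce^{-u}$. Events that concern Lemma 2.2 are defined to be empty for records with an inadmissible current point. With probability at least $1-n^{-\log n}$, the event $\Omega$ occurs and none of these events does. The rest of the argument is deterministic on this event.

### 5.1. Single solves

Set $\theta=Cu/\sqrt d$. For large $n$,
$$\theta=o(1),\qquad \theta\sqrt{\dim R}\le\varepsilon^2\sqrt\alpha. \tag{5.1}$$

**Lemma 5.1.** *Consider a solve at an admissible point, and let $\delta=|\Delta|$. Then $\|A\|_{\rm op}+\|B\|_{\rm op}\le C\delta$ and $|\mathcal L(Q)|\le C\delta^2$. Moreover:*

1. *In a kernel step, $|P_v\mathcal L(Q)|\le\theta\delta^2$ for any $O(\log n)$ lines $v$ prescribed by the preceding record.*
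2. *In a Tikhonov step, with $R'=R+\operatorname{span}(e)$,*
$$|P_{R'}\mathcal L(Q)|\le\theta\sqrt{\dim R'}\,\delta^2+C|b|\delta .$$

*Proof.* If the hidden part is Gaussian before the solve, the direction of $\Delta$ is uniform in $F$ by Proposition 4.2. The first two bounds thus follow from Lemmas 2.2(1) and 2.1(2).

Let $\mathcal L_\omega$ be the known part before the solve and $H'$ the hidden part immediately after it. Then
$$\mathcal L(Q)=\mathcal L_\omega(Q)+H'(Q)+\langle w,Q\rangle Gw .$$
Let $v$ be a unit vector prescribed by $\omega$, or $v=e/\|e\|$. Under a Gaussian hidden part, $v$ is independent of $w$ in both cases.

For the first term, apply Lemma 2.2(2) to $M=\mathcal L_\omega^*v$. Since $\|M\|\le2\|\mathcal L\|_{\rm op}\le C\sqrt{n/r}$, we get $|P_v\mathcal L_\omega(Q)|\le Cu\delta^2/\sqrt d$.

For the second term, apply Theorem 4.3 immediately after the solve. At that moment, $v$ and $Q$ are determined by the record. The Gaussian tail bound gives $|P_vH'(Q)|\le\sqrt{2u/d}\,|Q|$.

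The third term vanishes in a kernel step. In a Tikhonov step, $\|G\Delta\|\le\|b\|$, so its norm is at most $\|Q\|\|b\|/\|\Delta\|\le C\delta\|b\|$. For (2), let $v$ run through an orthonormal basis of $R$ and through $e/\|e\|$. ∎

### 5.2. The starting phase

**Lemma 5.2.** *For suitable $\delta_0,T_0,c_0$, line 2 ends with $|b|\le\varepsilon\varphi_0$.*

*Proof.* At the start of each repetition, $\rho=|b|\le C$ by Lemma 2.1(2). The kernel step gives $\mathcal L(X_+)=b+\mathcal L(Q)$. By Lemma 5.1(1) for the line through $b$,
$$|\mathcal L(X_+)|^2\le\rho^2+2\rho\theta\delta_0^2+C\delta_0^4 .$$
By Lemma 2.2(4), the next iterate differs from $X_+/g$ by a matrix of rank at most $r$ and spectral norm at most $\eta$. Hence
$$\rho_+^2\le\frac{\rho^2+C\delta_0^4}{1+\delta_0^2}+C\eta .$$
After $T_0$ repetitions, $\rho^2\le C(1+\delta_0^2)^{-T_0}+C\delta_0^2+C\eta/\delta_0^2$. Choose $\delta_0$ small, then $T_0$ large, then $c_0$ small. ∎

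### 5.3. The decline of $\gamma$

**Proposition 5.3.** *For sufficiently small $\varepsilon,\varphi_0,c_0$, all steps in line 4 are defined and all iterates are admissible. At the start of each round and at termination, with $\bar\varphi=\varphi+\alpha$,*
$$|b|\le\varepsilon\sqrt{\varphi\bar\varphi},\qquad |P_Rb|\le\varepsilon\varphi\sqrt{\bar\varphi}. \tag{5.2}$$

*Proof.* Initially $R=\{0\}$, so (5.2) holds by Lemma 5.2. We follow one round. Admissibility is part of the induction and is verified in (v).

*(i) The kernel steps add little residual.* There are $J=\varepsilon^{-2}$ steps of size $\delta=\varepsilon\sqrt\varphi$, so $J\delta^2=\varphi$. Let $h_j$ be the total change of $b$ after $j$ steps. Then $h_{j+1}=h_j+\mathcal L(Q)$ and $|h_j|\le CJ\delta^2$. Lemma 5.1(1) for the line through $h_j$ gives
$$|h_{j+1}|^2\le|h_j|^2+CJ\theta\delta^4+C\delta^4 .$$
Since $J\theta=o(1)$, we obtain $|h_J|\le C\sqrt J\delta^2=C\varepsilon\varphi$. The same lemma for a basis of $R$, together with (5.1), gives $|P_Rh_J|\le\varepsilon^2\varphi\sqrt\alpha$. After the kernel steps, therefore,
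$$|b|\le C\varepsilon\sqrt{\varphi\bar\varphi},\qquad |P_Rb|\le2\varepsilon\varphi\sqrt{\bar\varphi}. \tag{5.3}$$

*(ii) The kernel steps make $R$ accessible.* For a unit vector $z\in R$, set $M_z=(I-UU^T)\mathcal L^*z$. This matrix is known at the start of the round, because $E\subset\{UB^T\}$. By Lemma 2.1(3), at least $\lceil n/200\rceil$ of its singular values are at least $1/(2\sqrt r)$. Let $\Pi_z$ project onto its leading $\lceil n/200\rceil$ right singular vectors.

Take an $n^{-20}$-net of the unit sphere of $R$ with $e^{O(\log^2n)}$ points. For $z$ in this net, let $x_j=\sigma_r(\Pi_zZ)$ after $j$ steps. Lemma 2.2(3) gives
$$x_{j+1}^2\ge(x_j-\eta\delta)_+^2+c\delta^2 .$$
The right-hand side is nondecreasing in $x_j$. If $c_0$ is so small that $\eta\sqrt J$ is below a small constant, induction gives $x_j^2\ge cj\delta^2/2$ for $j\le J$. Thus, after the kernel steps,
$$\sigma_r(M_zZ)\ge c\sqrt{\varphi/r}. \tag{5.4}$$
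Since $\varphi>n^{-20}$, Lemma 2.1(1) extends (5.4) from the net to all unit $z\in R$.

*(iii) The Fix step is short.* The map $A\mapsto P_R\mathcal L(AZ^T)$ on $\{A:U^TA=0\}$ has adjoint $z\mapsto M_zZ$. By (5.4), the nuclear norm of $M_zZ$ is at least $c\sqrt{\varphi r}\,\|z\|$. By the duality of nuclear and spectral norms, the image of the spectral unit ball contains the ball of radius $c\sqrt{\varphi r}$ in $R$. So the step is defined, and
$$\|A\|_{\rm op}\le C|P_Rb|/\sqrt\varphi\le C\varepsilon\sqrt{\varphi\bar\varphi}.$$
By Lemma 2.1(2) and (5.3), we now have $b\in R^\perp$ and $|b|\le C\varepsilon\sqrt{\varphi\bar\varphi}$.

*(iv) The Tikhonov step contracts.* For $\gamma=\varepsilon\varphi^2$ we have $\sqrt\gamma+\alpha\ge\sqrt\varepsilon\,\bar\varphi$. Lemma 3.1 and (3.1) give
$$|\Delta|^2\le C\varepsilon^{3/2}\varphi,\qquad |e|\le C\varepsilon^{5/4}\varphi^{3/2}.$$
The new residual is $b_+=e+\mathcal L(Q)$. By Lemma 5.1 and (5.1),
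$$|b_+|\le C\varepsilon^{5/4}\varphi$$
and
$$|P_{R'}b_+|\le C\varepsilon^{5/4}\varphi^{3/2}+C\varepsilon^{2}\varphi\sqrt\alpha+C\varepsilon^{7/4}\varphi\sqrt{\bar\varphi}\le C\varepsilon^{5/4}\varphi\sqrt{\bar\varphi}.$$
These constants do not depend on $\varepsilon$. If $C\varepsilon^{1/4}\le\frac13$, then (5.2) holds with $\varphi/2$ in place of $\varphi$.

*(v) Admissibility.* The steps of one round change $Y$ and $Z$ by at most $C\sqrt\varphi/\varepsilon$ in spectral norm. Up to any step, the total change since line 3 is thus at most $C\sqrt{\varphi_0}/\varepsilon$. This is at most $\frac12$ for small $\varphi_0$. ∎

### 5.4. Exact solutions

**Lemma 5.4.** *At the end of line 4, $\mathcal L|_{T_X}$ has a right inverse of norm at most $Cd^{3/2}$.*

*Proof.* For $M\in E$, the matrix $\widehat M=M+YU^TM=(U+Y)U^TM$ lies in $T_X$. Fix a unit vector $z\in R$ and consider the functional $M\mapsto\langle z,\mathcal L(\widehat M)\rangle$ on $E$.

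Its part $\langle z,\mathcal L(YU^TM)\rangle$ is known, since $YU^TM\perp E$. Its part $\langle z,\mathcal L(M)\rangle$ is hidden. For a Gaussian hidden part, the functional is therefore a shifted Gaussian vector of dimension $\lceil\log^5n\rceil$. Its norm is below $d^{-1/2}$ with probability at most $e^{-c\log^5n}$.

Apply Theorem 4.3 on an $n^{-3}$-net of vectors $z$, and extend to all $z$ by Lemma 2.1(2). It follows that $M\mapsto P_R\mathcal L(\widehat M)$ has a right inverse of norm at most $2\sqrt d$.

Given $v\in\mathbb R^\ell$, use this right inverse to match $P_Rv$. The remainder $v-\mathcal L(\widehat M)$ lies in $R^\perp$ and has norm at most $C\sqrt d\|v\|$. By Lemma 3.1, it has a preimage in $F$ of norm at most $Cd^{3/2}\|v\|$. ∎

*Proof of Theorem 1.1.* Let $\Phi(Y,Z)=\mathcal L((U+Y)Z^T)$. By Lemma 2.1(2), its derivative is $C$-Lipschitz. By Lemma 5.4 and (2.1), the derivative at the end of line 4 has a right inverse of norm at most $n^4$. It thus has one of norm at most $2n^4$ throughout a ball of radius $cn^{-4}$.

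By (5.2), $\|b\|\le n^{-9}$. For every $y\neq0$, line 5 therefore starts with a residual of norm $\rho_0\le2n^{-9}$. Inside the ball, a Newton step has length at most $2n^4\rho_k$ and gives
$$\rho_{k+1}\le Cn^8\rho_k^2 .$$
The total length of the steps is $O(n^{-5})$, so the iterates stay in the ball and converge quadratically. Their limit has rank $r$, and after rescaling it solves $\mathcal L(X)=y$. None of the events used depends on $y$. Lines 1–4 consist of $O(\log n)$ steps of polynomial cost. ∎

## 6. Conclusions and outlook

For Gaussian operators with $\ell\le c\,nm$ and comparable $n,m$, the dimension count gives the value of real ARM for almost all data, outside a vanishing fraction of the values of $\ell$. A minimizer can be computed in polynomial time. For these $\ell$, the largest rank needed by any right-hand side equals the generic one, which justifies the rank bound used in [12].

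The result is asymptotic, and neither $c_0$ nor the exponent 10 has been optimized. For $0\le d_{r_*}-\ell<\log^{10}n$, which includes the square case $\ell=d_{r_*}$, we obtain only rank $r_*+1$. Closing this window remains open, as does the question whether IRLS-0 itself reaches the dimension count.

## Appendix A. Remaining proofs

We use the following standard facts [23], together with tail bounds for $\chi^2$ variables.

- The singular values of a standard Gaussian $p\times q$ matrix, $p\le q$, lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.
- (Chevet–Gordon) For such a matrix $\Gamma$ and a set $\mathcal K$ of unit vectors, $\sup_{x\in\mathcal K}\|\Gamma x\|\le\sqrt p+\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle+t$ with probability at least $1-e^{-t^2/2}$. Here $g$ is a standard Gaussian vector.
- (Hanson–Wright) A quadratic form of Hilbert–Schmidt norm $h$ in a standard Gaussian vector lies within $Cuh$ of its trace with probability at least $1-2e^{-u}$, for $u\ge1$.

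*Proof of Lemma 2.1.* Unit matrices of rank at most $k$ have Gaussian width at most $\sqrt k(\sqrt n+\sqrt m)$. Thus, with probability at least $1-e^{-n/2}$, all of them satisfy
$$\sqrt d\,\|\mathcal L(X)\|\le\sqrt\ell+2\sqrt{km}+\sqrt n .$$
The choices $k=n$ and $k=2r$ give (1) and (2).

For $k=\lceil n/100\rceil$ and small $c_0$, the bound is at most $\sqrt{nm}/4$. By duality, the leading $k$ singular values of $\sqrt d\,\mathcal L^*z$ then have squared sum at most $nm/16$ for every unit $z$. On the other hand, with probability at least $1-2e^{-n/2}$, all unit $z$ satisfy
$$\sqrt d\,\|\mathcal L^*z\|\ge\sqrt{nm}-\sqrt\ell-\sqrt n\ge0.9\sqrt{nm}.$$
Hence $n\,d\,\sigma_k(\mathcal L^*z)^2\ge0.7\,nm$. Since $d\le2rm$, this gives (3). ∎

*Proof of Lemma 2.2.* Let $\Gamma$ be a standard Gaussian $n\times m$ matrix. Write $\Delta=\tau P_F\Gamma$ with $\tau=\delta\sqrt r/\|P_F\Gamma\|$. Let $\widetilde U=(U+Y)(I+Y^TY)^{-1/2}$, and let $V$ be an orthonormal basis of the range of $Z$. Then
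$$P_{T_X}\Gamma=\widetilde U\widetilde U^T\Gamma+(I-\widetilde U\widetilde U^T)\Gamma VV^T .$$
Outside an event of probability $Ce^{-u}$,
$$\tau=(1+o(1))\,\delta\sqrt{r/d},\qquad\|P_{T_X}\Gamma-P_F\Gamma\|=o(\sqrt n),\qquad\|\Gamma\|_{\rm op}\le C\sqrt n .$$
In particular, $c\delta\le\tau\sqrt n\le C\delta$ and $\|\Delta-\tau P_{T_X}\Gamma\|_{\rm op}=o(\delta)$.

(1) We have $\|\Delta\|_{\rm op}\le C\delta$. Now use (2.1).

(2) By (2.1), $\langle M,Q\rangle=\operatorname{tr}(C_1\Delta C_2\Delta)$ with $C_1=M^TN$ and $C_2=Z^\dagger U^T$. On $\mathbb R^{n\times m}$, this quadratic form has Hilbert–Schmidt norm at most $h=\|C_1\|\|C_2\|\le C\sqrt r\|M\|$.

For orthogonal projections $P,P'$, its trace on the subspace $\{P\Gamma P'\}$ is $\langle P'C_1P,P'C_2P\rangle$, which has modulus at most $h$. The whole space and $T_X^\perp$ are both of this type. So the trace on $T_X$ has modulus at most $2h$, and the trace on $F$ at most $(2+\sqrt{2\log^5n})\,h$. Hanson–Wright and $\tau^2\le C\delta^2/n$ give the claim.

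(3) We have
$$(P_{T_X}\Gamma)^TU=\Gamma^T\widetilde U(I+Y^TY)^{-1/2}+VV^T\Gamma^T(I-\widetilde U\widetilde U^T)U .$$
The last term has spectral norm at most $C(\sqrt r+\sqrt u)$. In the first term, $\Gamma^T\widetilde U$ is a standard Gaussian $m\times r$ matrix, and the other factor has singular values in $[2^{-1/2},1]$.

Split $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the range of $\Pi Z$. Then $\operatorname{rank}\Pi_1\le r$ and $\operatorname{rank}\Pi_2\ge n/200-r$. The singular value bounds give $\|\Pi_1B\|_{\rm op}\le\eta\delta$ and $\sigma_r(\Pi_2B)\ge c\delta$. The claim follows from
$$\|\Pi(Z+B)x\|^2=\|\Pi Zx+\Pi_1Bx\|^2+\|\Pi_2Bx\|^2 .$$

(4) Up to $o(\delta)$ in spectral norm, $A$ and $B$ are $\tau$ times standard Gaussian matrices of sizes $(n-r)\times r$ and $m\times r$. Moreover, $\|Z^TB\|_{\rm op}\le C\sqrt{c_0}$. Up to $C\sqrt{c_0}$ in spectral norm, the Gram matrices of $U+A$ and $Z+B$ therefore equal $(1+a)I$ and $(1+a')I$, where $a=\delta^2r(n-r)/d$ and $a'=\delta^2rm/d$. Since $a+a'=\delta^2$, we may take $g=\sqrt{(1+a)(1+a')}$. ∎

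*Proof of Lemma 3.1.* By [20, Theorem 1.1], a standard Gaussian $p'\times q$ matrix with $p'\le q$ has smallest singular value at most $t(\sqrt q-\sqrt{p'-1})$ with probability at most $(Ct)^{q-p'+1}+e^{-cq}$.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $GG^T$. Delete $k-1$ rows of $G$ and use interlacing. This gives $\lambda_k\ge c\,((k+s)/d)^2$ with probability at least $1-2e^{-c(k+s)}$. Take a union bound over $k$. The case $k=1$ is the first claim. With $k_0=s+d\sqrt\gamma$, we also obtain
$$\lambda_k+\gamma\ge c\,((k+k_0)/d)^2\qquad\text{for all }k.$$

By rotation invariance, the coordinate vector $\zeta$ of $b/\|b\|$ in the eigenbasis may be taken uniform on the sphere. So $\sum_{k\le2^jk_0}\zeta_k^2\le C2^jk_0/d$ holds for all $j\ge0$ with probability at least $1-Ce^{-cs}$. Summing over dyadic blocks gives
$$\sum_k\frac{\zeta_k^2}{\lambda_k+\gamma}\le C\sum_{j\ge0}\frac{d}{2^jk_0}\le\frac{C}{\sqrt\gamma+\alpha}. \qquad\blacksquare$$

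## References

1. A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. 13 (1995).
2. M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory 57 (2011).
3. C. Beltrán and L. M. Pardo, *Smale's 17th problem: average polynomial time to compute affine and projective solutions*, J. Amer. Math. Soc. 22 (2009).
4. I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. 43 (2002).
5. D. I. Bernstein, G. Blekherman, and R. Sinn, *Typical and generic ranks in matrix completion*, arXiv:1802.09513.
6. G. Blekherman and Z. Teitler, *On maximum, typical and generic ranks*, Math. Ann. 362 (2015).
7. E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).
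8. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, *Generalization in adaptive data analysis and holdout reuse*, NeurIPS 2015.
9. M. Fornasier, H. Rauhut, and R. Ward, *Low-rank matrix recovery via iteratively reweighted least squares minimization*, SIAM J. Optim. 21 (2011).
10. C. Kümmerle, T. Masak, and D. Stöger, *Tight majorizations and convergence rates of nuclear norm minimization IRLS*, arXiv:2608.23765.
11. U. Jang, J. D. Lee, and E. K. Ryu, *LoRA training in the NTK regime has no spurious local minima*, ICML 2024.
12. S. Krämer, *Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares*, arXiv:2106.14644.
13. S. Krämer, *Affine rank minimization via asymptotic log-det iteratively reweighted least squares*, J. Mach. Learn. Res. 26(92) (2025).
14. P. Lairez, *A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time*, Found. Comput. Math. 17 (2017).
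15. K. Mohan and M. Fazel, *Iterative reweighted algorithms for matrix rank minimization*, J. Mach. Learn. Res. 13 (2012).
16. A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735; building on [17].
17. A. Montanari and E. Subag, *Solving systems of random equations via first and second-order optimization algorithms*, arXiv:2306.13326.
18. G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998).
19. B. Recht, M. Fazel, and P. Parrilo, *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization*, SIAM Rev. 52 (2010).
20. M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. 62 (2009).
21. E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).
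22. E. Subag, *Geometry of spherical spin glasses*, arXiv:2601.15966.
23. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
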